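# On the sharp convergence threshold of the diagonal and off-diagonal splitting iteration for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seifollahzadeh and Ebadi [Filomat 38:6 (2024) 2001–2013] studied a nonlinear DOS-like iteration for $Ax-|x|=b$. They assumed diagonal dominance, $\|A^{-1}\|_\infty<1$, and an additional contraction condition. We determine asymptotically how small $A^{-1}$ must be if that condition is dropped, for parameters $0\le w_1\le1$, $0<w_2\le1$. Among strictly diagonally dominant matrices of arbitrary order with $|a_{ii}|\le d$, the largest bound on $\|A^{-1}\|_\infty$ that guarantees global linear convergence for some choice of parameters is $(1+o(1))\pi/\sqrt{8d}$ as $d\to\infty$. Above this threshold, explicit matrices defeat all these parameters and all admissible splittings at once. Below it, convergence follows from a new sufficient condition, which needs no margin of diagonal dominance and gives a rate independent of the dimension.

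*2020 Mathematics Subject Classification.* 65F10; 65H10.

*Keywords.* Absolute value equation, Diagonally dominant matrix, Diagonal and off-diagonal splitting, Convergence threshold, Random hyperplane rounding.

## 1. Introduction

Linear complementarity problems, and many optimization problems with them, can be reformulated as the absolute value equation (AVE)
$$Ax-|x|=b,\qquad A\in\mathbb R^{n\times n},\quad b\in\mathbb R^n;\tag{1}$$
see [1, 2] and the survey [3]. Throughout, $\|\cdot\|$ is the infinity norm. If $\|A^{-1}\|<1$, the Picard map $x\mapsto A^{-1}(|x|+b)$ of [4] is a contraction, so (1) has a unique solution $x^\star$. Each Picard step, however, requires a linear solve with $A$.

Several methods avoid this solve. Edalatpour et al. [5] introduced a generalized Gauss–Seidel method, and Luo et al. [6] extended its analysis. Their results require either a norm bound on a single step or that $\langle A\rangle-I$ be an M-matrix, where $\langle A\rangle$ is the comparison matrix. Wang and Xia [7] gave a coordinate method that converges linearly when the symmetric part of $A-I$ is positive definite.

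Dehghan et al. [8] proposed the diagonal and off-diagonal splitting (DOS) method for linear systems, and Seifollahzadeh and Ebadi [9] adapted it to (1). Write $A=D+\mathfrak L+\mathfrak U$, with $D=\operatorname{diag}(A)$ and $\mathfrak L$ strictly lower triangular. Their iteration is
$$\begin{aligned}Dx^{(k+\frac12)}&=[w_1D+(w_1-1)(\mathfrak L+\mathfrak U)]x^{(k)}+(1-w_1)(|x^{(k)}|+b),\\ (D+w_2\mathfrak L)x^{(k+1)}&=[(1-w_2)D-w_2\mathfrak U]x^{(k+\frac12)}+w_2(|x^{(k+\frac12)}|+b),\end{aligned}\tag{2}$$
where $0\le w_1\le1$ and $0<w_2\le1$. We keep this parameter range unless stated otherwise. Theorem 3.3 of [9] assumes diagonal dominance, $\|A^{-1}\|<1$, and
$$\Theta+2\varrho+\varrho^2<1.\tag{3}$$
Here $\Theta$ is the norm of the linear DOS iteration matrix, and $\varrho=\max\{\|D^{-1}\|,\|(D+w_2\mathfrak L)^{-1}\|\}$.

This paper asks whether (3) can be dropped when $\|A^{-1}\|$ is small enough. No fixed bound on $\|A^{-1}\|$ suffices, and the relevant quantity is the product $\|A^{-1}\|\,\|A^{-1}D\|$. For a nonsingular diagonally dominant $A$ and the splittings allowed in [9], we prove convergence whenever
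$$\|A^{-1}\|\left(\sqrt{\|A^{-1}D\|}+6\right)^2<\frac{\pi^2}{8}\,w_1(1-w_2).\tag{4}$$
Conversely, for every $\kappa>\pi^2/8$, we construct strictly diagonally dominant matrices with $\|A^{-1}\|\to0$ and $\|A^{-1}\|\,\|A^{-1}D\|\to\kappa$ for which $x^\star$ is unstable under all parameters and all these splittings.

The examples are negative feedback cycles. Their stability in continuous time is governed by the classical secant condition; see Arcak [10]. Cycles are also known to be nearly extremal for Markov chains. Chatterjee [11] bounded the mixing time of a lazy chain by the square of its singular-value relaxation time, up to a logarithm, and showed with a directed cycle that the square is needed. Montenegro [12] showed that cycles with drift are, up to small factors, the slowest chains with a given expansion. In our setting the cycle is asymptotically extremal with the exact constant, among all diagonally dominant matrices and for the global nonlinear dynamics. The proof borrows random hyperplane rounding from Goemans and Williamson [13] and exponentially weighted $\ell^2$ norms from input–output stability theory [14].

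Section 2 collects notation and lemmas. Section 3 proves that (4) is sufficient. Section 4 gives the examples and the threshold, and Section 5 concludes.

## 2. Preliminaries

Diagonal dominance means $\sum_{j\ne i}|a_{ij}|\le|a_{ii}|$ for all $i$. As in [8, 9], a splitting is *admissible* if $\mathfrak L_{ij}\mathfrak U_{ij}\ge0$ for all $i,j$. This includes the usual triangular splitting and the choice $\mathfrak L=0$. For a nonsingular diagonally dominant $A$ with an admissible splitting, put
$$L=-D^{-1}\mathfrak L,\qquad U=-D^{-1}\mathfrak U,\qquad N=L+U,\qquad \varepsilon_i=1/|a_{ii}|.$$
Then $|N|=|L|+|U|$ and $\|N\|\le1$. We also write
$$c=\|A^{-1}\|=\|(I-N)^{-1}\operatorname{diag}(\varepsilon_i)\|,\qquad K=\|A^{-1}D\|=\|(I-N)^{-1}\|,$$
$$\alpha=1-w_1,\qquad \beta=w_2,\qquad q=(1-\alpha)(1-\beta).$$
The spectral radius is $\rho(\cdot)$, and $\mathbf 1$ is the vector of ones. The angle between Euclidean unit vectors $u,v$ is $\angle(u,v)\in[0,\pi]$.

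**Definition 2.1.** Let $c<1$. Iteration (2) is *globally linearly convergent* if, for every $b$, there are $C>0$ and $r\in(0,1)$ such that $\|x^{(k)}-x^\star\|\le Cr^k\|x^{(0)}-x^\star\|$ for all $x^{(0)}$ and $k$.

**Lemma 2.2.** *We have $K\ge1$, and $\varepsilon_i\le2c$ for all $i$.*

*Proof.* All entries of $I-N$ have modulus at most one. A diagonal entry of the identity $(I-N)^{-1}(I-N)=I$ therefore gives $1\le K$. The $i$th row of $AA^{-1}=I$ gives $1\le c\sum_j|a_{ij}|\le2c|a_{ii}|$. □

**Lemma 2.3.** *For $\theta\in[0,\pi]$, let $\Delta(\theta)=1-\max\{\cos\theta,0\}$.*

*(i) If $0\le r\le t\le1/4$, then $r\theta-\Delta(\theta)\le r^2(1+t^2)/2$.*

*(ii) If $\Delta(\theta)<1$, then $(2\theta/\pi)^2\le\Delta(\theta)$.*

*Proof.* (i) The left side is negative on $[\pi/2,\pi]$. On $[0,\pi/2]$, its maximum is attained at $\sin\theta=r$ and equals
$$\int_0^r\arcsin s\,ds\le\frac{r^2}{2\sqrt{1-r^2}}\le\frac{r^2(1+t^2)}2.$$
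(ii) Here $\theta<\pi/2$, so $\Delta(\theta)=2\sin^2(\theta/2)$. By concavity, $\sin(\theta/2)\ge\sqrt2\,\theta/\pi$. □

The next lemma converts a bound on the inverse into information about angles. It is the source of the constant $\pi^2/8$.

**Lemma 2.4.** *Suppose that $f\in\mathbb R^n$ satisfies $\|(I-N)^{-1}\operatorname{diag}(f)\|\le\pi/2$. Let $u_1,\dots,u_n$ be unit vectors in $\mathbb R^T$. Then there are odd functions $H_1,\dots,H_n$ on the unit sphere such that*
$$|H_i(u)|\le\frac\pi2,\qquad |H_i(u)-H_i(v)|\le\angle(u,v),$$
$$H_i(u)-\sum_jN_{ij}H_j(u)=f_i\left(1-\frac2\pi\angle(u,u_i)\right).\tag{5}$$

*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^T$. The signs of $\langle u,g\rangle$ and $\langle v,g\rangle$ differ with probability $\angle(u,v)/\pi$ [13]. Define
$$h(g)=(I-N)^{-1}\big(f_j\operatorname{sign}\langle u_j,g\rangle\big)_{j=1}^n,\qquad H_i(u)=\mathbb E\big[h_i(g)\operatorname{sign}\langle u,g\rangle\big].$$
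The functions $H_i$ are odd, and $\|h(g)\|\le\pi/2$ gives both inequalities. The left side of (5) equals $f_i\,\mathbb E[\operatorname{sign}\langle u_i,g\rangle\operatorname{sign}\langle u,g\rangle]$, which is the right side. □

## 3. Convergence of the nonlinear DOS-like iterative method

Under (4), a single step need not reduce the infinity norm of the error. We therefore treat the whole history of each error coordinate as one Euclidean vector, and apply a maximum principle to the lengths of these vectors.

**Theorem 3.1.** *Let $A$ be nonsingular and diagonally dominant, let the splitting be admissible, and let $0<w_1\le1$, $0<w_2<1$. Suppose that*
$$c<c_0:=\frac{\pi^2q}{8(\sqrt K+6)^2},$$
*and put $\delta=(1-q)(c_0-c)/(2K)$. Then, for every $b$, equation (1) has a unique solution $x^\star$, and every sequence generated by (2) satisfies*
$$\|x^{(k)}-x^\star\|\le\frac2\delta(1+\delta)^{-k}\|x^{(0)}-x^\star\|.\tag{6}$$

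*Proof.* Existence and uniqueness follow from $c<1$. Note that $0<q<1$.

*Step 1: constants.* Set
$$\nu=\frac1{\sqrt K+6}\le\frac17,\qquad t=\frac{\pi\nu^2}2,\qquad \Psi=1+\pi qt.$$
Then $c_0=\pi qt/4$ and $K\nu^2=(1-6\nu)^2$. Define $f_i>0$ by
$$(1-3\nu)f_i=\frac{t(1+t^2)}2+\frac{\Psi}{qt}\left(\varepsilon_i+\frac{2\delta}{1-q}\right).\tag{7}$$
Since $c+2\delta K/(1-q)=c_0$ and $t^2+\pi t\le6\nu^2$, the triangle inequality gives
$$\begin{aligned}(1-3\nu)\|(I-N)^{-1}\operatorname{diag}(f)\|&\le\frac{Kt(1+t^2)}2+\frac{\Psi c_0}{qt}\\&=\frac\pi4\left[(1-6\nu)^2(1+t^2)+\Psi\right]\\&\le\frac\pi4(2-12\nu+42\nu^2)\le\frac\pi2(1-3\nu).\end{aligned}$$
Thus $f$ satisfies the hypothesis of Lemma 2.4.

*Step 2: error histories.* The errors $y^k=x^{(k)}-x^\star$ and $z^k=x^{(k+\frac12)}-x^\star$ satisfy
$$\begin{aligned}z^k&=(1-\alpha)y^k+\alpha(Ny^k+p^k),\\ y^{k+1}&=(1-\beta)z^k+\beta(Ly^{k+1}+Uz^k+\tilde p^k),\end{aligned}\tag{8}$$
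where $|p_i^k|\le\varepsilon_i|y_i^k|$ and $|\tilde p_i^k|\le\varepsilon_i|z_i^k|$. Substitution yields
$$\begin{aligned}y^{k+1}&=qy^k+(1-\beta)\alpha(Ny^k+p^k)+\beta(Ly^{k+1}+Uz^k+\tilde p^k),\\ z^{k+1}&=qz^k+\alpha(Ny^{k+1}+p^{k+1})+(1-\alpha)\beta(Ly^{k+1}+Uz^k+\tilde p^k).\end{aligned}\tag{9}$$
In each line, the weights of the last two terms add up to $1-q$.

Call $(i,0)$ and $(i,1)$ the two *states over* $i$, and put $e^k_{(i,0)}=y_i^k$ and $e^k_{(i,1)}=z_i^k$. Fix $T\ge1$. For each state $s$, define vectors in $\mathbb R^T$ by
$$\xi_s=\big((1+\delta)^ke_s^k\big)_{k=0}^{T-1},\qquad \xi_s^+=\big((1+\delta)^ke_s^{k+1}\big)_{k=0}^{T-1}.$$
They satisfy
$$\|\xi_s\|_2\le|e_s^0|+(1+\delta)\|\xi_s^+\|_2.\tag{10}$$
For a state $s$ over $i$, relation (9) takes the form
$$\xi_s^+=q\xi_s+(1-q)\Big(\sum_m\mu_mv_m+p_s\Big).\tag{11}$$
Here the sum is finite, each $\mu_m$ is a nonzero real number, and each $v_m$ equals $\xi_{s_m}$ or $\xi^+_{s_m}$ for a state $s_m$ over some index $j_m$. Since $|N|=|L|+|U|$, we have
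$$\sum_{m:\,j_m=j}\mu_m=N_{ij},\qquad \sum_m|\mu_m|\le1,\qquad \|p_s\|_2\le\varepsilon_i\max_{s'}\max\{\|\xi_{s'}\|_2,\|\xi_{s'}^+\|_2\}.\tag{12}$$

*Step 3: weights.* Write $\hat v=v/\|v\|_2$, and let $\hat0$ be any fixed unit vector. Apply Lemma 2.4 with $u_i=\hat\xi^+_{(i,0)}$. For a state $s$ over $i$, define
$$\varphi_s=\min\{H_i(\hat\xi_s),H_i(\hat\xi_s^+)\},\qquad \psi_s=1+qt\left(\frac\pi2+\varphi_s\right)\in[1,\Psi].$$
Let $\Lambda=\max_s\|\xi_s^+\|_2/\psi_s$ and $E=\max_s|e_s^0|$. We claim that
$$\delta\Lambda\le E.\tag{13}$$

Suppose not. Since (8)–(12) are homogeneous, we may rescale so that $\Lambda=1$ and $E<\delta$. By (10), every state $s'$ then satisfies
$$\|\xi_{s'}^+\|_2\le\psi_{s'},\qquad \|\xi_{s'}\|_2\le(1+2\delta)\psi_{s'}.\tag{14}$$
Choose a state $s$, over $i$ say, with $\|\xi_s^+\|_2=\psi_s$. Using the terms of (11), put
$$u=\hat\xi_s^+,\qquad \sigma=\angle(u,\hat\xi_s),\qquad \theta_m=\angle\big(u,\operatorname{sign}(\mu_m)\hat v_m\big),\qquad \eta=\angle(u,u_i).$$
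We derive two incompatible bounds on $\eta$.

*Step 4: $2\eta/\pi<3\nu$.* If $s=(i,0)$, then $\eta=0$. If $s=(i,1)$, the first line of (8) at times $1,\dots,T$, together with (14), gives
$$\xi_s^+=(1-\alpha)\xi_{(i,0)}^++\alpha v,\qquad \|v\|_2\le(1+\varepsilon_i)\Psi.$$
Taking the inner product with $u$, we get
$$1\le\psi_s\le\Psi\big[1-(1-\alpha)\Delta(\eta)+\alpha\varepsilon_i\big].$$
By Lemma 2.2 and $q\le1-\alpha$,
$$q\Delta(\eta)\le1-\Psi^{-1}+2c\le\tfrac32\pi qt.$$
Hence $\Delta(\eta)\le\frac34\pi^2\nu^2<9\nu^2<1$. Lemma 2.3(ii) gives the bound.

*Step 5: $2\eta/\pi\ge3\nu$.* Take the inner product of (11) with $u$. By (12) and (14),
$$\frac{\psi_s}{1+2\delta}\le q\psi_s(1-\Delta(\sigma))+(1-q)\Big[\sum_m|\mu_m|\psi_{s_m}(1-\Delta(\theta_m))+\varepsilon_i\Psi\Big].$$
The left side is at least $\psi_s-2\delta\Psi$, and every $\psi_{s'}$ is at least one. Therefore
$$\psi_s-\sum_m|\mu_m|\psi_{s_m}\le-\frac{q\,\Delta(\sigma)}{1-q}-\sum_m|\mu_m|\Delta(\theta_m)+\Psi\left(\varepsilon_i+\frac{2\delta}{1-q}\right).\tag{15}$$
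On the other hand, the functions $H_j$ are odd and 1-Lipschitz, so
$$\varphi_s\ge H_i(u)-\sigma,\qquad |\mu_m|\varphi_{s_m}\le|\mu_m|H_{j_m}(\hat v_m)\le\mu_mH_{j_m}(u)+|\mu_m|\theta_m.$$
Together with (5) and (12), these imply
$$\begin{aligned}\psi_s-\sum_m|\mu_m|\psi_{s_m}&\ge qt\Big(\varphi_s-\sum_m|\mu_m|\varphi_{s_m}\Big)\\&\ge qt\Big[f_i\Big(1-\frac{2\eta}\pi\Big)-\sigma-\sum_m|\mu_m|\theta_m\Big].\end{aligned}\tag{16}$$
Lemma 2.3(i), with $r=(1-q)t$ and with $r=qt$, shows that
$$\frac q{1-q}\big[(1-q)t\sigma-\Delta(\sigma)\big]+\sum_m|\mu_m|\big[qt\theta_m-\Delta(\theta_m)\big]\le\big[q(1-q)+q^2\big]\frac{t^2(1+t^2)}2.$$
Combining this with (15), (16) and (7), we obtain
$$qtf_i\left(1-\frac{2\eta}\pi\right)\le\frac{qt^2(1+t^2)}2+\Psi\left(\varepsilon_i+\frac{2\delta}{1-q}\right)=qtf_i(1-3\nu).$$
This contradicts Step 4 and proves (13).

*Step 6: the error bound.* By (8) and Lemma 2.2, $E\le(1+2c)\|y^0\|$. The last coordinates of the vectors $\xi^+_{(i,0)}$ now give
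$$(1+\delta)^{T-1}\|y^T\|\le\Psi\Lambda\le\frac{\Psi(1+2c)}\delta\|y^0\|.$$
We have $\Psi<1.11$ and $c,\delta<0.03$, so $\Psi(1+2c)(1+\delta)<2$. Since $T$ was arbitrary, (6) follows. □

The proof uses only that the nonlinearity acts coordinatewise and is 1-Lipschitz. The theorem therefore holds for every such nonlinearity in place of $|x|$.

## 4. Examples and the convergence threshold

Let $Z\in\mathbb R^{n\times n}$ be the signed cyclic shift,
$$(Zx)_j=x_{j+1}\quad(j<n),\qquad (Zx)_n=-x_1.$$
For $0<\tau<1$ and $d>0$, the matrix $d(I-\tau Z)$ is strictly diagonally dominant. Since $Z^n=-I$, we have $(I-\tau Z)^{-1}=(1+\tau^n)^{-1}\sum_{j=0}^{n-1}\tau^jZ^j$. For this matrix and for its transpose, it follows that
$$K=\frac{1+\tau+\dots+\tau^{n-1}}{1+\tau^n},\qquad c=\frac Kd.\tag{17}$$

Our first example shows that Theorem 3.1 applies to matrices that the usual conditions exclude.

**Example 4.1.** Let $A=400(I-0.999Z)$ with $n=3$, and take $w_1=w_2=1/2$. Then $K<1.51$ and $c<0.004<c_0$, so Theorem 3.1 applies. The row sums of $\langle A\rangle-I$ are negative, so it is not an M-matrix.

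For any parameters, the first row of the linear DOS matrix is that of $((1-\beta)I+0.999\beta Z)((1-\alpha)I+0.999\alpha Z)$. Hence $\Theta+2\varrho\ge0.999^2+2/400>1$, and (3) always fails.

Now append the diagonal block $400\big(I-\frac12\sum_{j=2}^m\mathbf e_j\mathbf e_1^{\mathsf T}\big)$ of order $m$, where the $\mathbf e_j$ are the coordinate vectors. This leaves $c$ and $K$ unchanged, but makes $\|A^{-1}\|_2\ge\sqrt{m-1}/800$. For large $m$ we get $\|A^{-1}\|_2>1$, so the symmetric part of $A-I$ is not positive semidefinite either.

For the lower bound, put
$$\chi=\frac{\alpha(1-\alpha)+\beta(1-\beta)}{\alpha+\beta}\in[0,1).$$

**Theorem 4.2.** *Fix $\kappa>0$. For large $d$, let $n$ be the largest odd integer not exceeding $2\sqrt{\kappa d}$, and set*
$$\tau=1-n^{-3},\qquad A_d=d(I-\tau Z),\qquad b=(A_d-I)\mathbf 1.$$
*Then $c\sqrt d\to\sqrt\kappa$ and $cK\to\kappa$ as $d\to\infty$. There are constants $d_\kappa$ and $C_\kappa$, depending only on $\kappa$, such that the following hold for all $d\ge d_\kappa$, all admissible splittings, and all $0\le w_1\le1$, $0<w_2\le1$.*

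*(i) The Jacobian $J$ of one full step of (2) at $x^\star=\mathbf 1$ satisfies*
$$\log\rho(J)\ge\frac{\alpha+\beta}{2n^2}\left(8\kappa-\pi^2\chi-\frac{C_\kappa}n\right).\tag{18}$$

*(ii) If the right side of (18) is positive, then (2) is not globally linearly convergent. If moreover $w_1$ and $w_2$ lie outside a finite set, which depends on $A_d$ and the splitting, then $x^{(k)}\not\to x^\star$ for almost every $x^{(0)}$.*

*In particular, if $\kappa>\pi^2/8$ and $d$ is large, no admissible splitting and no parameters in this range give global linear convergence for $A_d$.*

*Proof.* By (17), $K=n/2+O(1/n)$, which gives the two limits. Put $\varepsilon=1/d=4\kappa/n^2+O(n^{-3})$. All implied constants below depend only on $\kappa$.

(i) By continuity of the spectral radius, we may assume $\alpha>0$. The only nonzero entry of $A_d$ below the diagonal is in position $(n,1)$. Every admissible splitting therefore has $L=-\theta\tau\mathbf e_n\mathbf e_1^{\mathsf T}$ for some $\theta\in[0,1]$. We have $Jy=\lambda y$ for $y=(y_1,\dots,y_n)^{\mathsf T}$ provided that, for $1\le j\le n$,
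$$z_j=(1-\alpha+\alpha\varepsilon)y_j+\alpha\tau y_{j+1},\qquad \lambda y_j=(1-\beta+\beta\varepsilon)z_j+\beta\tau z_{j+1},\tag{19}$$
with boundary conditions
$$y_{n+1}=-y_1,\qquad z_{n+1}=-(1-\theta)z_1-\theta\lambda y_1.\tag{20}$$

For a complex $s$ with $|s|\le7$, set
$$\zeta=\exp\left(\frac{\pi\mathrm i}n+\frac s{n^2}\right),\qquad \omega=1-\varepsilon-\tau\zeta,\qquad \lambda=(1-\alpha\omega)(1-\beta\omega).$$
Then $\omega=-\pi\mathrm i/n+O(n^{-2})$. As a function of $\zeta$, the number $\lambda$ is a quadratic polynomial. It takes the same value at $\zeta_1=\zeta$ and at
$$\zeta_2=-\zeta-g,\qquad g=\frac{\alpha^{-1}+\beta^{-1}-2+2\varepsilon}\tau>0.$$
For large $n$ we have $\operatorname{Re}\zeta_2<0<\operatorname{Re}\zeta_1$, so these two points are distinct and nonzero.

Put $P_r=1-\alpha(1-\varepsilon-\tau\zeta_r)$ for $r=1,2$. The sequences
$$y_j=\sum_{r=1}^2\gamma_r\zeta_r^{j-1},\qquad z_j=\sum_{r=1}^2\gamma_rP_r\zeta_r^{j-1}$$
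solve (19), and $y\ne0$ whenever $(\gamma_1,\gamma_2)\ne0$. With $X_r=\zeta_r^n+1$, conditions (20) become
$$\sum_r\gamma_rX_r=0,\qquad \sum_r\gamma_r\big[P_rX_r+\theta(\lambda-P_r)\big]=0.$$
The determinant of this system is $(P_2-P_1)\big[X_1(X_2-\theta)+\theta h(X_2-X_1)\big]$, where
$$h=\frac{\lambda-P_1}{P_1-P_2}=-\frac{\beta^2\omega(1-\alpha\omega)}{\alpha+\beta-2\alpha\beta\omega}=\frac{\beta^2}{\alpha+\beta}\cdot\frac{\pi\mathrm i}n+O(n^{-2}).$$
The last estimate is uniform because $\beta^2$ and $2\alpha\beta$ are at most $\alpha+\beta$.

Let $R=(1+g/\zeta)^{-n}$. Since $n$ is odd, $(\zeta_1/\zeta_2)^n=-R$. After division by $\zeta_2^n$, we see that the determinant vanishes if
$$F(s):=\zeta^n+1+\frac{\theta h(1+R)}{1-(1-\theta)R\zeta^{-n}}=0.\tag{21}$$

On the half-plane $\operatorname{Re}v\ge1/2$, the derivative of $v\mapsto(1+gv)^{-n}$ has modulus at most $ng(1+g/2)^{-n-1}\le2$. Thus $R=R_0+O(1/n)$ uniformly in $g$, where $R_0=(1+g)^{-n}\in(0,1)$. Also $\zeta^n=-e^{s/n}$, so the denominator in (21) equals $1+(1-\theta)R_0+O(1/n)$. For large $n$, it follows that $F$ is holomorphic on $|s|\le7$ and
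$$nF(s)=-s+\mathrm is_0+O(1/n),\qquad s_0=\frac{\pi\theta\beta^2(1+R_0)}{(\alpha+\beta)(1+(1-\theta)R_0)}\in[0,2\pi].$$
By Rouché's theorem, $F$ has a zero $s=\mathrm is_0+O(1/n)$. The corresponding $\lambda$ is an eigenvalue of $J$.

At this zero, $|\zeta|=1+O(n^{-3})$ and $\arg\zeta=\pi/n+O(n^{-2})$. Consequently
$$\operatorname{Re}\omega=\frac{\pi^2-8\kappa}{2n^2}+O(n^{-3}),\qquad |\omega|^2=\frac{\pi^2}{n^2}+O(n^{-3}).$$
Expanding $\log|1-\alpha\omega|^2$ and $\log|1-\beta\omega|^2$, we find
$$\log|\lambda|^2=(\alpha+\beta)\left(\frac{8\kappa-\pi^2}{n^2}+O(n^{-3})\right)+(\alpha^2+\beta^2)\frac{\pi^2}{n^2}.$$
This proves (18).

(ii) Let $\Gamma$ be the map $x^{(k)}\mapsto x^{(k+1)}$. Near $x^\star$ it equals $x^\star+J(x-x^\star)$. Global linear convergence would keep every orbit that starts sufficiently close to $x^\star$ in this neighborhood. It would thus force $J^k\to0$, which contradicts $\rho(J)>1$.

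The set $V=\{y:J^ky\to0\}$ is a proper subspace. Every orbit that converges to $x^\star$ starts in $\bigcup_{k\ge0}\Gamma^{-k}(x^\star+V)$. At each point, $\Gamma$ agrees with one of finitely many affine maps, whose linear parts are
$$(I-\beta L)^{-1}\big[(1-\beta)I+\beta(U+\varepsilon S')\big]\big[(1-\alpha)I+\alpha(N+\varepsilon S)\big].$$
Here $S$ and $S'$ are diagonal with entries $\pm1$. The determinants of the two brackets are polynomials in $\beta$ and in $\alpha$ respectively, and each equals one at zero. Apart from finitely many values of $\alpha$ and $\beta$, all these affine maps are therefore invertible. In that case preimages of null sets under $\Gamma$ are null, and so is the union above. □

The next example shows that the factor $1-w_2$ in (4) must vanish at $w_2=1$, whatever the value of $w_1$.

**Example 4.3.** Take $n=5$, $w_2=1$, and $A=\varepsilon^{-1}\big(I-(1-\varepsilon^2)Z^{\mathsf T}\big)$ with the usual triangular splitting. Choose $b$ so that $x^\star=-\mathbf 1$. By (17), $c\le5\varepsilon$ and $cK\le25\varepsilon$. The Jacobian at $x^\star$ is
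$$J(\varepsilon)=(I-L)^{-1}(U-\varepsilon I)\big[(1-\alpha)I+\alpha(N-\varepsilon I)\big].$$
At $\varepsilon=0$, the matrix $(I-L)^{-1}$ forms partial sums, and $(I-L)^{-1}U=-\mathbf 1\mathbf e_5^{\mathsf T}$. Hence $J(0)=-\mathbf 1\ell^{\mathsf T}$, where $\ell=\alpha\mathbf e_4+(1-\alpha)\mathbf e_5$. This matrix has the simple eigenvalue $-1$, whose derivative in $\varepsilon$ is
$$\ell^{\mathsf T}J'(0)\mathbf 1=-\big[\alpha(4-2\alpha)+(1-\alpha)(5-2\alpha)\big]+\alpha=4\alpha-5.$$
So $J(\varepsilon)$ has an eigenvalue $-1-(5-4\alpha)\varepsilon+O(\varepsilon^2)$, uniformly in $\alpha\in[0,1]$. For all small $\varepsilon>0$, global linear convergence fails for every $w_1$.

We now combine these results in terms of two thresholds. In both, $A$ ranges over strictly diagonally dominant matrices of all orders.

- Let $\kappa^*(w_1,w_2)$ be the supremum of the numbers $\kappa\ge0$ with the following property. There is $\bar c\in(0,1)$ such that (2) is globally linearly convergent for every $A$ with $cK\le\kappa$ and $c\le\bar c$, and for every admissible splitting.
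- Let $c^*(d)$ be the supremum of the numbers $\bar c\in[0,1]$ with the following property. For every $A$ with $\|D\|\le d$ and $c<\bar c$, some admissible splitting and some $0\le w_1\le1$, $0<w_2\le1$ make (2) globally linearly convergent.

**Theorem 4.4.** *For $0\le w_1\le1$ and $0<w_2\le1$,*
$$\frac{\pi^2}8\,w_1(1-w_2)\le\kappa^*(w_1,w_2)\le\frac{\pi^2}8\cdot\frac{w_1(1-w_1)+w_2(1-w_2)}{1-w_1+w_2}.\tag{22}$$
*Moreover,*
$$\kappa^*(1,w_2)=\frac{\pi^2}8(1-w_2),\qquad \lim_{w_2\to0}\kappa^*(w_1,w_2)=\frac{\pi^2}8w_1,\qquad \kappa^*(w_1,1)=0,\tag{23}$$
*and*
$$\sup_{w_1,w_2}\kappa^*(w_1,w_2)=\frac{\pi^2}8,\qquad \lim_{d\to\infty}\sqrt d\,c^*(d)=\frac\pi{\sqrt8}.\tag{24}$$

*Proof.* Condition (4) reads $(\sqrt{cK}+6\sqrt c)^2<\pi^2q/8$. Theorem 3.1 therefore gives the lower bound in (22), which is trivial when $q=0$. Theorem 4.2, applied with any $\kappa>\pi^2\chi/8$, gives the upper bound.

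The two bounds agree at $w_1=1$ and in the limit $w_2\to0$. Example 4.3 gives the last identity in (23). The supremum in (24) follows from (23) and $\chi<1$.

For the limit in (24), fix $0<\kappa<\pi^2/8$ and choose parameters with $\kappa<\pi^2q/8$. If $\|D\|\le d$ and $c<\sqrt{\kappa/d}$, then $cK\le c^2d<\kappa$. Thus (4) holds once $d$ is large, and $\liminf\sqrt d\,c^*(d)\ge\sqrt\kappa$. For $\kappa>\pi^2/8$, the matrices $A_d$ show that $\limsup\sqrt d\,c^*(d)\le\sqrt\kappa$. Letting $\kappa\to\pi^2/8$ completes the proof. □

**Remark 4.5.** The dependence of the rate (6) on $K$ is also of optimal order. Fix parameters with $q>0$. If $c\le c_0/2$, then $\delta\ge\pi^2q(1-q)/(1568K^2)$. For $\kappa<\pi^2q/16$ and large $d$, the matrices $A_d$ satisfy $c\le c_0/2$, while (18) gives $\rho(J)\ge1-O(K^{-2})$.

**Remark 4.6.** For the splitting $\mathfrak L=0$, parameters outside the usual range do not improve the constant. Take $A=d(I-\tau Z)$ with $\tau=1-n^{-3}$ and $1/d=1-\tau\cos(\pi/n)$, and let $x^\star=\mathbf 1$. Then $cK\to\pi^2/8$ as $n\to\infty$. Consider the component of the error along the eigenvector of $Z$ for $e^{\pi\mathrm i/n}$. Near $x^\star$, a half-step with real step length $\alpha$ multiplies it by $1+\mathrm i\alpha\tau\sin(\pi/n)$, which has modulus at least one. Hence no bounded sequence of real parameters gives global linear convergence.

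## 5. Conclusion

The contraction condition (3) of [9] cannot be removed, and no fixed bound on $\|A^{-1}\|$ can replace it. It can be replaced by (4), which needs no margin of diagonal dominance and whose constant $\pi^2/8$ is best possible. The two conditions are complementary, since (4) requires $\|A^{-1}\|$ to be small.

The sharpness is asymptotic, and we have not optimized the number 6 in (4). For $w_1<1$ and $0<w_2<1$, the exact value of $\kappa^*(w_1,w_2)$ within the bounds (22) remains open.
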